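# Local clustering with the Ewens law on every window

Claude

*Autonomous unpublished manuscript*

**Summary.** Under a hybrid species sampling prior, two curves may share a species at some sites and not at others. Each finite set of sites, or window, therefore has its own partition of the sample. We ask when all these partitions can follow the Ewens law, the clustering rule of the Dirichlet process, with a concentration that depends on the window. For any finite number of sites, the concentration functions that are attainable at every scale are the hitting capacities, which are subadditive. Our main result, for two sites, shows that subadditivity is not necessary and determines what replaces it. Concentrations $a$ and $b$ at the sites and $c$ on the pair are attainable, up to a common factor, if and only if $c\ge\max(a,b)$, $C(b,c)<a$ and $C(a,c)<b$, where $C$ is the Chernoff information between Poisson laws. Every sufficiently large factor then works. In particular, if two Ewens($\alpha$) partitions have an Ewens($\beta$) common refinement, then $\beta<c_*\alpha$, where $c_*=5.759\ldots$ solves $c_*-1=\mathrm e\log c_*$. The constant is best possible.

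*Keywords:* Bayesian non-parametrics; Chernoff information; Dependent random partitions; Dirichlet process; Ewens sampling formula; Labelling measures

## 1. Introduction

Petrone *et al.* (2009) model a sample of curves as recombinations of canonical curves. A hidden label selects a canonical curve at each site, so individuals are clustered locally. For any window $A$ we can group the individuals that agree throughout $A$, and the grouping becomes finer as $A$ grows.

Much of the appeal of the Dirichlet process (DP) lies in the law of its ties, the Ewens (1972) law, which has one parameter and a simple predictive rule. The two limits of finite hybrid Dirichlet priors in Petrone *et al.* (2009), theorem 2, suggest a conflict between this law and local clustering. The first limit has Ewens partitions on all windows, but only global ties. The second, the hybrid DP, has local ties, but its partitions are not of Ewens type: it reveals only $o(\log n)$ species at a site in a sample of size $n$. It is natural to ask for both properties. *If every window has an Ewens partition, how can the concentration depend on the window?*

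Several known constructions give partial answers. In the infinite alleles model for completely linked loci, every set of loci has an Ewens partition and the parameters add; see Ethier and Griffiths (1990) for the two-locus model. Nested Ewens partitions were constructed by Dong *et al.* (2006) and, for arbitrary parameters, by Gnedin and Pitman (2007), who used nested Poisson processes. In Bayesian non-parametrics, Caron *et al.* (2017) and Page *et al.* (2022) give dependent partitions with Ewens marginals, and Franzolini *et al.* (2023) give a general framework for several partitions of the same individuals. These models do not require the common refinement to be of Ewens type.

In every example that we know where it is, its parameter is at most the sum of the marginal parameters. An analogy suggests that this is forced. Esary and Marshall (1974) showed that, if every subfamily of a finite family of lifetimes has an exponential minimum, then the rates form a hitting capacity and so are subadditive.

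We show that the analogy is correct in the limit of small concentration and fails for large concentration. For two sites we find exactly which proportions between the three parameters can occur. The only obstruction is a rare event: the whole sample may fall in one cluster at one site, and the other two partitions must then coincide. Most of the work lies in constructing priors, with exact Ewens laws, that approach the resulting bound.

Section 2 sets up the problem and Section 3 states the results. Section 4 describes the main construction, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Hybrid priors and their window partitions

Let $D$ be a set of sites, finite unless stated otherwise. Let $p$ be a random probability measure on $\{1,2,\ldots\}^D$, the labelling measure, and let $\gamma_1,\gamma_2,\ldots$ be independent draws from $p$. Independently, draw canonical curves $\theta_1^*,\theta_2^*,\ldots$ from a law $G_0$ with non-atomic marginals. The curves
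$$\theta_i(x)=\theta^*_{\gamma_i(x)}(x),\qquad x\in D,$$
are a sample from a hybrid species sampling prior.

For a non-empty finite $A\subseteq D$, let $\Pi_A$ be the partition of the individuals in which $i$ and $i'$ are together when $\theta_i=\theta_{i'}$ on $A$. Almost surely this means that $\gamma_i=\gamma_{i'}$ on $A$. Thus $\Pi_{A\cup B}$ is the common refinement of $\Pi_A$ and $\Pi_B$.

A random partition is Ewens($\alpha$), $\alpha>0$, if its restriction to $[n]=\{1,\ldots,n\}$ equals a given partition with block sizes $n_1,\ldots,n_k$ with probability
$$\frac{\alpha^k}{(\alpha)_n}\prod_{j=1}^k(n_j-1)!,\qquad(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1).\tag{1}$$
We call a positive set function $\alpha(\cdot)$ *admissible* if, for some labelling prior, $\Pi_A$ is Ewens$\{\alpha(A)\}$ for every window $A$. For two sites we write $\alpha$ as a triple $(a,b,c)$, with $a$ and $b$ its values at the sites and $c$ its value on the pair.

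We use the following standard representation (Pitman, 2006; Gnedin and Pitman, 2007).

**(P)** Give $[0,\infty)$ the mass distribution $\mathrm e^{-s}\,\mathrm ds$ and cut it at the points of a Poisson process of rate $\alpha$. The masses of the intervals are stick breaking weights with beta$(1,\alpha)$ factors, and sampling from them gives an Ewens($\alpha$) partition.

## 3. Admissible concentration functions

### 3.1. Capacities and a dead leaves prior

Call $\alpha$ a (hitting) *capacity* if
$$\alpha(A)=\mu\{S:S\cap A\ne\emptyset\}\tag{2}$$
for a measure $\mu$ on the subsets of $D$. For two sites this means that $\max(a,b)\le c\le a+b$.

Capacities are realized by combining (P) with Matheron's dead leaves model (see Bordenave *et al.*, 2006). Let leaves $S_j$ fall at times $\tau_j\ge0$ according to a Poisson process with intensity $\mathrm d\tau\,\mu(\mathrm dS)$. Give each individual an independent standard exponential time $T_i$, and let $\gamma_i(x)$ be the index of the first leaf after $T_i$ that covers $x$.

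The same definition gives a functional prior on $D=\mathbb R^d$. If the leaves are uniformly scattered balls of radius $r$, then $\alpha(A)$ is proportional to the volume of the $r$-neighbourhood of $A$. Related uses of spatial point processes to select sticks appear in Griffin and Steel (2006) and Chung and Dunson (2011).

*Theorem 1.* Let $D$ be finite and $\alpha$ positive. The following statements are equivalent:

(a) $\alpha$ is a capacity;

(b) $t\alpha$ is admissible for every $t>0$;

(c) $t\alpha$ is admissible along a sequence $t\to0$.

This is the counterpart for partitions of the theorem of Esary and Marshall (1974), and its proof is elementary.

### 3.2. A bound that holds at every scale

For $0<b\le c$ let
$$C(b,c)=\max_{0\le s\le1}\{sb+(1-s)c-b^sc^{1-s}\}.$$
This is the Chernoff (1952) information between the Poisson laws with means $b$ and $c$. Put $I_b(w)=w\log(w/b)-w+b$. For $b<c$, differentiation shows that the maximum occurs where $b^sc^{1-s}$ equals the logarithmic mean $\lambda=\lambda(b,c)=(c-b)/\log(c/b)$. Hence
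$$C(b,c)=I_b(\lambda)=I_c(\lambda)\ge\tfrac12(\sqrt c-\sqrt b)^2,\tag{3}$$
the inequality coming from $s=\frac12$.

*Theorem 2.* If $\alpha$ is admissible, then it is non-decreasing and, for all windows $A$ and $B$,
$$C\{\alpha(B),\alpha(A\cup B)\}<\alpha(A).$$
In particular, $\sqrt{\alpha(A)}\le\sum_{x\in A}\sqrt{2\alpha(\{x\})}$.

The theorem also applies to the finite windows of a functional prior. If the concentrations at single sites are bounded, that of a window grows at most quadratically with the number of its sites.

### 3.3. The attainable proportions for two sites

Our main result is the converse of theorem 2 for two sites.

*Theorem 3.* Let $a,b,c>0$. The following statements are equivalent:

(a) $(ta,tb,tc)$ is admissible for some $t>0$;

(b) $(ta,tb,tc)$ is admissible for all sufficiently large $t$;

(c) $c\ge\max(a,b)$ and
$$C(b,c)<a,\qquad C(a,c)<b.\tag{4}$$

When $a=b=1$, equation (3) shows that condition (4) amounts to $\lambda(1,c)<\mathrm e$. Let $c_*=5.759\ldots$ be the root greater than 1 of $c-1=\mathrm e\log c$.

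*Corollary 1.* If $(\alpha,\alpha,\beta)$ is admissible, then $\beta<c_*\alpha$. The supremum of the admissible ratios $\beta/\alpha$ tends to 2 as $\alpha\to0$ and to $c_*$ as $\alpha\to\infty$.

The corollary limits how local the clustering can be. Two curves that are tied at one site are tied at the other with probability $(1+\alpha)/(1+\beta)$. For a capacity this probability exceeds $\frac12$. Over all admissible triples $(\alpha,\alpha,\beta)$ its infimum is $1/c_*=0.1736\ldots$. A stationary prior with Ewens partitions on all windows keeps at least this conditional probability of a tie, however far apart the sites are.

## 4. A construction beyond subadditivity

For two sites, $p$ is an infinite table. Its row sums, column sums and non-zero cells must each have the law in (P), up to ordering. The dead leaves prior lays the cells along a line and forms both rows and columns from consecutive cells. Every cut between cells must then end a row or a column, which forces $c\le a+b$.

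We use two different orders of the cells. Divide the half-line into slots of length $L/t$. When $t$ is large, the pieces into which a slot is cut are nearly exchangeable. We can therefore reorder them after forming the rows and before forming the columns.

In this section and in Sections A.3–A.5, $n$ is the number of cuts in a slot. A *marking* is a subset $J\subseteq[n]$, indicating the cuts that end a row. It is *full* if $J=[n]$. A marking of size $k$ groups the $n+1$ pieces into consecutive *parts*, containing $d_0,\ldots,d_k$ pieces. Let a second marking $J'$ have parts $e_0,\ldots,e_l$.

We call $J$ and $J'$ *compatible* if some 0–1 matrix has row sums $d_i$, column sums $e_j$, and ones in the corners $(0,0)$ and $(k,l)$. If $J\cup J'=[n]$ they are compatible, since distinct pieces already lie in distinct pairs of parts. In particular, a full marking is compatible with every marking.

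*Proposition 1.* Suppose that $c>\max(a,b)$ and that condition (4) holds. For all large $L$ there are an integer $N$ and a random triple $(n,J,J')$ with the following properties.

(a) $n$ is Poisson with mean $cL$.

(b) Given the triple, place $n$ independent uniform points in an interval. Those with ranks in $J$ form a homogeneous Poisson process with mean count $aL$. Those with ranks in $J'$ form one with mean count $bL$.

(c) $J$ and $J'$ are compatible, and $J\cup J'=[n]$ when $n>N$.

(d) Each value $n\le N$ occurs together with two full markings with positive probability.

Independent thinning would give (a) and (b), but for $c>a+b$ it produces rows with very many cells too often. Instead we start from the row cuts and add unmarked cuts one at a time. If some rows collect too many cells, we stop early and pair the result with an unusually large number of columns. Condition (4) ensures that there is a moment at which the Poisson laws have enough mass for both deviations.

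## 5. Final remarks

The Ewens law on every window is consistent with local clustering. If the overall concentration must be free to take any positive value, as when it has a gamma prior, the capacities are the only choice. At large concentration there is more room, and theorem 3 measures it exactly for two sites.

Our proof gives no useful value for the scale $t$ that is needed, and we have not determined the admissible triples at a fixed scale. For three or more sites we do not claim that theorem 2 is sufficient. In particular, we do not know whether quadratic growth in the number of sites can be attained.

## Appendix A: Proofs

### A.1. Proof of theorem 1

Assume (a) and use the dead leaves prior. Two individuals agree on $A$ exactly when no leaf that meets $A$ falls between their times. Such leaves fall at rate $\alpha(A)$, so $\alpha$ is admissible by (P). Since $t\alpha$ is also a capacity, (b) follows. Clearly (b) implies (c).

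Assume (c), and let $S_t$ be the set of sites at which the first two individuals differ. By expression (1),
$$t^{-1}\Pr(S_t\cap A\ne\emptyset)=\alpha(A)/\{1+t\alpha(A)\}.$$
The measures $t^{-1}\Pr(S_t\in\cdot)$ on the non-empty subsets of $D$ have total mass at most $\alpha(D)$. Any limit point $\mu$ as $t\to0$ satisfies equation (2). ∎

### A.2. Proof of theorem 2

Write $a=\alpha(A)$, $b=\alpha(B)$ and $c=\alpha(A\cup B)$. Comparing the probabilities of a tie between two individuals gives $1/(1+c)\le1/(1+b)$, which is monotonicity. As $C(b,b)=0$, we may assume that $b<c$.

Let $q_b(k)$ be the probability that an Ewens($b$) partition of $[n]$ has $k$ blocks. By expression (1), it is $b^k/(b)_n$ times a factor that does not involve $b$. If $\Pi_A$ has one block on $[n]$, then $\Pi_B$ and $\Pi_{A\cup B}$ agree on $[n]$. Therefore
$$q_a(1)\le\sum_k\min\{q_b(k),q_c(k)\}.\tag{5}$$
The left-hand side is $a(n-1)!/(a)_n$, which has exact order $n^{-a}$.

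Choose $s\in(0,1)$ with $b^sc^{1-s}=\lambda(b,c)=\lambda$, and put $r_k=q_b(k)/q_c(k)$. The right-hand side of inequality (5) equals
$$\frac{(\lambda)_n}{(b)_n^s(c)_n^{1-s}}\sum_kq_\lambda(k)\min(r_k^{1-s},r_k^{-s}).$$
The first factor has order $n^{-C(b,c)}$. Since $r_k$ is geometric in $k$ with ratio $b/c$, the sum $\sum_k\min(r_k^{1-s},r_k^{-s})$ is bounded uniformly in $n$. Also $\max_kq_\lambda(k)\to0$, because the number of blocks is a sum of independent Bernoulli variables whose variance diverges. Thus $n^{-a}=o(n^{-C(b,c)})$, and $C(b,c)<a$.

The last assertion follows from inequality (3) by adding one site at a time. ∎

### A.3. Three lemmas

Assume the hypotheses of proposition 1. Write $P_a$ for the Poisson law with mean $aL$, and similarly $P_b$ and $P_c$. Limits are taken as $L\to\infty$. Put $R=\lceil L^{1/3}\rceil\ge2$, and define the *excess* of a marking by
$$W(J)=\sum_i(d_i-R)_+.$$

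*Lemma 1.* If $W(J')=0$ and $|J'|\ge\min\{n,W(J)+3R^2\}$, then $J$ and $J'$ are compatible.

*Proof.* We may assume that $J'$ is not full, so $l=|J'|\ge W(J)+3R^2$. Place ones in the two corners, which are distinct, and subtract them from the margins. This leaves non-negative margins $d'$ and $e'$ with total $n-1$.

By the supply and demand theorem (Gale, 1957), the other entries can be filled if and only if, for every set $X$ of $r$ rows and $Y$ of $s$ columns,
$$\Delta=d'(X)+e'(Y)-(n-1)$$
is at most the number of entries of $X\times Y$ other than the two corners. This is clear if $rs=0$. Otherwise it suffices to show that $\Delta\le rs-2$.

If $r\ge R+2$, then $\Delta\le e'(Y)\le Rs\le rs-2$. If $r\le R+1$, then $d'(X)\le W(J)+R(R+1)$, and the columns outside $Y$ have total at least $l-s-1$. Hence $\Delta\le s+1+R-2R^2\le rs-2$. ∎

For $0<w\le\nu$ define the continuous, positive function
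$$F(\nu,w)=\begin{cases}aw/\nu,&\nu\ge a,\\ I_a(\nu)+w+w\log\{1+(a-\nu)/w\},&\nu<a.\end{cases}$$
Let $J_{n,k}$ be a uniform $k$-subset of $[n]$, and put
$$M(n,u)=\sum_{k\le n}P_a(k)\Pr\{W(J_{n,k})=u\}.$$

*Lemma 2.* With $\nu=n/L$ and $w=u/L$, uniformly over $b/2\le w\le\nu\le c$,
$$M(n,u)\le\exp\{-LF(\nu,w)+o(L)\}.$$

*Proof.* A marking is determined by the two vectors with entries $(d_i-R)_+$ and $\min(d_i,R)$. The first has at most $(n+1)/R$ non-zero entries, so it takes at most $(n+2)^{2(n+1)/R}=\mathrm e^{o(L)}$ values. The second is a composition of $n+1-u$ into $k+1$ parts, of which there are $\binom{n-u}k$. Since $\binom{n-u}k/\binom nk=\binom{n-k}u/\binom nu$,
$$M(n,u)\le\mathrm e^{o(L)}\Sigma,\qquad\Sigma=\sum_{k\le n-u}P_a(k)\binom{n-k}u\Big/\binom nu.$$

Let $B_{n,f}$ be the binomial mass function. Direct calculation gives
$$\mathrm e^{afL}B_{n,f}(u)\,\Sigma=\sum_{k\le n-u}P_{a(1-f)}(k)B_{n-k,f}(u)\le1.$$
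We also have $B_{n,f}(u)\ge(n+1)^{-1}\exp\{-n\,\mathrm{KL}(u/n,f)\}$, where KL is the Bernoulli relative entropy. Therefore
$$\Sigma\le(n+1)\exp[-L\{af-\nu\,\mathrm{KL}(w/\nu,f)\}].$$
Take $f=w/\nu$ if $\nu\ge a$, and $f=1-(\nu-w)/a$ otherwise. In each case the expression in braces is $F(\nu,w)$. ∎

The next lemma is where condition (4) is used.

*Lemma 3.* If $b\le w\le\nu\le c$, then $F(\nu,w)>\min\{I_b(w),I_c(\nu)\}$.

*Proof.* By homogeneity take $b=1$. Let $x$ be the minimum, which we may assume is positive. Conditions (3) and (4) give $\sqrt c-\sqrt a<\sqrt2$. For $\nu\le s$, Taylor's formula gives
$$(s-\nu)^2/(2s)\le I_s(\nu)\le(s-\nu)^2/(2\nu).\tag{6}$$
The lower bound implies that $\partial_s\sqrt{I_s(\nu)}\le1/\sqrt{2s}$. Consequently
$$\sqrt{I_c(\nu)}\le\sqrt{I_s(\nu)}+\sqrt2(\sqrt c-\sqrt s),\qquad\nu\le s\le c.\tag{7}$$

*Case 1: $\nu<a$.* Put $y=I_a(\nu)$ and $z=\sqrt{2y/w}$. By inequality (6), $a-\nu\ge\sqrt{2\nu y}\ge wz$, so $F\ge y+w+w\log(1+z)$. Suppose that $F\le x$. From $F\le I_1(w)$ we obtain
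$$2+z^2/2+\log(1+z)\le\log w+1/w.$$
This forces $w>6$, and then $w>6(1+z)\mathrm e^{z^2/2}$ because $\mathrm e^{11/6}>6$.

By inequality (7) with $s=a$, we also have $F\le I_c(\nu)<(\sqrt y+2)^2$. Hence
$$1+\log(1+z)<z\sqrt{8/w}+4/w.$$
Multiply by $1+z$, and use $(1+z)\log(1+z)\ge z$ and the lower bound on $w$. This gives
$$1+2z<2z\{(1+z)\mathrm e^{-z^2/2}/3\}^{1/2}+2/3,$$
which is impossible since $(1+z)\mathrm e^{-z^2/2}\le\mathrm e^{1/2}$.

In the other two cases $\nu\ge a$, and we must show that $x\nu<aw$.

*Case 2: $\nu\ge a$ and $c\le7.5$.* Put $\lambda=\lambda(1,c)$ and $C=C(1,c)$. Either $w\le\lambda$ or $\nu\ge\lambda$, so $x\le C$. Define $w_x\in[1,\lambda]$ and $\nu_x\in[\lambda,c]$ by $I_1(w_x)=I_c(\nu_x)=x$. Then
$$x\nu/w\le h(x):=x\nu_x/w_x.$$
With $u=\log(c/\nu_x)$ and $v=\log w_x$, differentiation gives
$$\frac{xh'(x)}{h(x)}=1-\frac{\mathrm e^u-1}u+\frac{1-\mathrm e^{-v}}v.$$
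The right-hand side decreases in both $u$ and $v$.

We have $u\le\log(c/\lambda)$ and $v\le\log\lambda$. Both bounds increase with $c$, and at $c=7.5$ they are below $0.85$ and $1.18$ respectively. The right-hand side therefore exceeds $1-1.577+0.587>0$. So $h$ increases on $(0,C]$, and $h(x)\le h(C)=C<a$.

*Case 3: $\nu\ge a$ and $c>7.5$.* Put $r=\sqrt x$. Inequality (7) with $s=\nu$ gives $r\le\sqrt2(\sqrt c-\sqrt\nu)<2$. Thus
$$\sqrt{\nu/a}<\frac{\sqrt c-r/\sqrt2}{\sqrt c-\sqrt2}\le\frac{\sqrt{7.5}-r/\sqrt2}{\sqrt{7.5}-\sqrt2},$$
and it suffices to prove that
$$r(2.739-0.707r)<1.324\sqrt w.\tag{8}$$
The left-hand side is below $2.653$, which settles the case $\sqrt w\ge2.01$.

The function $s\mapsto I_1(s^2)$ vanishes with its derivative at 1 and has an increasing second derivative. Hence $I_1(s^2)/(s-1)^2$ increases for $s>1$, and its value at $2.01$ is below $2.56$. For $\sqrt w\le2.01$ we therefore have $\sqrt w\ge1+r/1.6$. Inequality (8) follows because $0.707r^2-1.9115r+1.324$ has negative discriminant. ∎

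### A.4. Proof of proposition 1

*The marking chain.* Draw a *seed* $k$ from $P_a$. At time $k$, start with $k$ independent uniform points, all marked. At each later time add one unmarked uniform point. The ranks of the marked points form a Markov chain whose state at time $n$ is a uniform $k$-subset of $[n]$. Its excess increases by 0 or 1 at each step.

The history of the ranks up to time $n$ is independent of the order statistics at time $n$. Consequently, any finite randomized stopping time of this chain yields a pair $(n,J)$ with property (b). We construct such a stopping time with law $P_c$, describing it by the probability mass that is stopped. The same construction with $a$ and $b$ interchanged gives $(n,J')$. We then match the two stopped laws at each $n$.

*Step 1: full pairs and large counts.* Choose $K>2c$ so that, with $N=\lceil KL\rceil$ and $L$ large,
$$\min\{P_a[n/2,\infty),P_b[n/2,\infty)\}>P_c[n,\infty)\qquad\text{for all }n>N.\tag{9}$$
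Such a $K$ exists because $P_c[n,\infty)\le\mathrm e^{-LI_c(n/L)}$ and $P_a(j)\ge\mathrm e^{-LI_a(j/L)}/(\mathrm e\sqrt j)$, whereas $I_c(\nu)-I_a(\nu/2+1)\ge\nu$ for large $\nu$. The same bounds hold for $b$.

For each $n\le N$, take mass $\delta>0$ from seed $n$ in both chains, stop it at once and match the two full markings. This gives property (d). Choose $\delta$ below $L^{-3}$ times every mass $P_a(n)$, $P_b(n)$, $P_c(n)$ with $n\le N$. Choose it also so small that inequalities (9) hold for the remaining seed measures; only finitely many of them are affected.

Next, in each chain, take the largest remaining seeds, of total mass $P_c(N,\infty)$. Couple them monotonically with $P_c$ restricted to $(N,\infty)$, and stop at the time assigned. Stochastic ordering and inequality (9) show that a seed $k$ assigned to time $n$ satisfies $n/2\le k\le n$. Uniform subsets of $[n]$ of sizes $k,l\ge n/2$ can be coupled to cover $[n]$: take the first $k$ and the last $l$ entries of a random permutation. This gives property (c) for $n>N$.

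Put $n_*=\lfloor cL\rfloor$. The monotone coupling uses every seed above $N$ and no seed at or below $n_*$. It remains to stop mass $Q(n)=P_c(n)-\delta$ at each $n\le N$.

*Step 2: regular markings and cheap states.* Put $\varepsilon=\min(a,b)/2$. Call a marking *regular* if it is full, or if it has zero excess and size at least $\varepsilon L$. Once the chain is irregular it remains so. By lemma 1, any two regular markings of $[n]$ are compatible when $L$ is large.

Positive excess requires $R$ consecutive unmarked points. Put
$$\eta=P_a[0,\varepsilon L)+P_b[0,\varepsilon L)+N(1-\varepsilon L/N)^R.$$
The probability of becoming irregular by time $N$ is at most $\eta$, both unconditionally and given any seed $k\ge\varepsilon L$. Moreover, $\eta$ tends to 0 faster than any power of $L$.

By lemma 1, a marking of excess $u$ is compatible with every regular marking of size
$$l(n,u)=\min\{n,\max(u+3R^2,\lfloor bL\rfloor)\}.$$
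For $n\le n_*$, call $(n,u)$ *cheap* if
$$M(n,u)\le L^{-5}\min[P_b\{l(n,u)\},P_c(n)].$$
We claim that, for large $L$, every path whose excess at time $n_*$ is greater than $\lfloor bL\rfloor-3R^2$ is irregular and cheap at some time $n\le n_*$.

By lemma 3 and compactness, there is a $\kappa>0$ such that
$$F(\nu,w)\ge\min\{I_b(w),I_c(\nu)\}+2\kappa\qquad\text{for }b\le w\le\nu\le c.\tag{10}$$
Let $n_1$ be the first time at which the excess $W$ is greater than $\lfloor bL\rfloor-3R^2$. From $n_1$ to $n_*$ the path is irregular. During this period $(\nu,w)=(n/L,W/L)$ stays within $o(1)$ of the triangle in (10), and it moves by $O(1/L)$ at each step.

At time $n_*$ we have $I_c(\nu)=o(1)$. So there is a first time $n_2\in[n_1,n_*]$ at which $F\ge I_c(\nu)+\kappa$. If $n_2=n_1$, then $I_b(w)=o(1)$ at that time. If $n_2>n_1$, then $F=I_c(\nu)+\kappa+o(1)$ by uniform continuity. In either case, inequality (10) gives $F\ge I_b(w)+\kappa$ at time $n_2$.

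At that time $l(n,W)/L=w+o(1)$. By Stirling's formula, the two Poisson masses in the definition of cheapness are $\mathrm e^{-LI_b(w)+o(L)}$ and $\mathrm e^{-LI_c(\nu)+o(L)}$. Lemma 2 now proves the claim. All the errors are uniform over paths.

*Step 3: the stopping rule.* For $n\le n_*$ and $\min(n,\lfloor aL\rfloor)\le k\le n$, reserve in advance enough of seed $k$ to produce regular mass exactly
$$L^{-3}\min\{P_a(k),P_c(n)\}\tag{11}$$
at time $n$. The probability of being regular is at least $1-\eta$, so all the reserves together use a fraction $O(L^{-2})$ of each seed.

At each time $n=0,\ldots,N$, stop the following mass:

(i) the regular mass reserved for time $n$;

(ii) the irregular mass that is cheap if $n<n_*$, and all the irregular mass if $n\ge n_*$;

(iii) a common fraction of all unreserved regular states, chosen to bring the total to $Q(n)$.

We check, by induction on $n$, that the fraction in (iii) lies in $[0,1]$.

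First, rules (i) and (ii) stop less than $Q(n)/2$. For $n\le n_*$ they stop $O(L^{-2})P_c(n)$, by the definitions and because $P_c(n_*)$ has order $L^{-1/2}$.

For $n>n_*$, the mass that survives time $n-1$ is regular and has seeds of at least $\varepsilon L$. Given the seed, it is uniform on the regular markings, since rule (iii) treats them all alike. A fraction at most $\eta/(1-\eta)$ of it becomes irregular at time $n$. Its total is at most $P_c[n,N]\le NP_c(n)$, which gives the required bound.

Second, enough unreserved regular mass is available. Fix $a'\in(a,\lambda(a,c))$.

- If $n\le a'L$, then $P_a(n)/P_c(n)$ is exponentially large. The full markings entering at time $n$ suffice.
- If $a'L<n\le n_*$, then mass $1-o(1)$ has entered and at most $\frac12+o(1)$ has stopped. Reserved and irregular mass is $o(1)$, as is $Q(n)$.
- If $n>n_*$, no reserves remain. The mass present is $\sum_{j=n}^NQ(j)$ minus the mass of the remaining seeds above $n$. This is at least $Q(n)$, because $P_a(j)\le P_c(j)$ for $j>n_*$.

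The rule is therefore well defined, and it exhausts the remaining mass at time $N$. This gives properties (a) and (b).

*Step 4: matching.* Let $n\le n_*$. Match each irregular row marking of excess $u$ with reserved regular column markings of size $l(n,u)$. For a given size $l$, the cheap markings demand mass at most
$$(n+1)L^{-5}\min\{P_b(l),P_c(n)\}.$$
At time $n_*$ there may also be irregular markings that are not cheap. By step 2 they require $l=\lfloor bL\rfloor$, and their mass is at most $\eta$. For large $L$, the column version of expression (11) covers both demands.

Treat the irregular column markings symmetrically. What remains is regular on both sides and has equal total mass, so it can be matched arbitrarily.

For $n_*<n\le N$, each stopped irregular marking has excess 1. By lemma 1 it is compatible with every regular marking. On each side, irregular markings carry less than half of $Q(n)$, so they can again be matched with regular markings. This proves property (c). ∎

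### A.5. Proofs of theorem 3 and corollary 1

Statement (b) implies (a), and (a) implies (c) by theorem 2 and the homogeneity of $C$. Assume (c). If $c=\max(a,b)$, the triple is a capacity and theorem 1 applies. Otherwise fix $L$ and $N$ as in proposition 1, and let $\mu_n$ and $\mu_n'$ be the laws of $J$ and $J'$ given $n$.

*One slot.* Cut a slot of length $L/t$ at $n\sim P_c$ independent uniform points, and measure its pieces by $\mathrm e^{-s}\mathrm ds$. Let $\Gamma$ record $n$, the masses of the two end pieces, and the unordered masses of the interior pieces. Let $\omega_\Gamma$ be the conditional law of the order of the interior pieces.

In the co-ordinate $y=\mathrm e^{-s}$, each cut has density proportional to $1/y$. This varies by a factor $\mathrm e^{L/t}$ over the slot. Thus the probabilities of any two orders differ by a factor of at most $\mathrm e^{nL/t}$. As $t\to\infty$, $\omega_\Gamma$ tends to the uniform law $\omega_0$, uniformly over all $\Gamma$ with $n\le N$.

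A *layout* is an order of the interior pieces together with a marking. It partitions the pieces into parts. Call two layouts *transversal* if no two pieces share a part in both. We need a coupling of $\omega_\Gamma\otimes\mu_n$ and $\omega_\Gamma\otimes\mu'_n$ that is supported on transversal pairs. For $n>N$, use the same order twice, together with property (c) of proposition 1.

Let $n\le N$, and first replace $\omega_\Gamma$ by $\omega_0$. Given compatible $J$ and $J'$, list the ones of their matrix row by row, and also column by column. Both lists begin and end at the prescribed corners. Assign the end pieces to those corners, and assign the interior pieces uniformly at random to the other ones. The two lists give transversal layouts, each with a uniform order that is independent of its marking.

To return to $\omega_\Gamma$ we use Hall's criterion (Strassen, 1965). Two laws on finite sets have a coupling supported on a relation if and only if each set $X$ has probability at most that of the set $X'$ of its neighbours. If $X$ contains a layout with a full marking, then $X'$ contains all layouts. If $X$ is non-empty and contains no such layout, then $X'$ still contains all layouts with a full marking. In that case the coupling just constructed gives
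$$(\omega_0\otimes\mu_n')(X')\ge(\omega_0\otimes\mu_n)(X)+\Pr(J=J'=[n]\mid n).$$
The last term is positive by property (d). Hence, for all large $t$, the criterion also holds with $\omega_\Gamma$, simultaneously for every $\Gamma$ with $n\le N$. Choosing the coupling of least Euclidean norm makes it measurable in $\Gamma$.

In each of the two layouts, the cuts are now $n$ independent uniform points, independent of the marking given $n$. By proposition 1, all the cuts of a layout form a Poisson process of rate $tc$. The marked cuts form a Poisson process of rate $ta$ in the first layout and $tb$ in the second.

*Joining the slots.* Perform this construction independently in every slot. Join the last piece of each slot to the first piece of the next, and call the resulting unions of pieces *cells*. The end pieces are never moved, so both layouts have the same cells. Let the *rows* be the intervals between marked cuts in the first layout of the half-line, and the *columns* those in the second. By (P), the masses of the rows, columns and cells generate Ewens partitions with parameters $ta$, $tb$ and $tc$.

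It remains to check that a row and a column have at most one cell in common. Within a slot this is transversality. Suppose that pieces in two different slots share a row and a column. The earlier piece then shares both parts with the last piece of its slot, so it is that piece. Likewise, the later piece is the first of its slot. Each intervening slot lies within one row and one column, so it has only one piece. The two pieces therefore belong to the same cell.

Let $p(i,j)$ be the mass of the cell in row $i$ and column $j$, or 0 if there is none. This labelling measure shows that $(ta,tb,tc)$ is admissible, and theorem 3 is proved. ∎

In corollary 1, the strict bound and the limit as $\alpha\to\infty$ follow from theorem 3. The ratio 2 is always admissible by theorem 1. Two individuals that differ on the pair differ at one of the sites, so $\beta/(1+\beta)\le2\alpha/(1+\alpha)$. For $\alpha<1$ this gives $\beta/\alpha\le2/(1-\alpha)$, which proves the limit as $\alpha\to0$. ∎
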